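# ORDER OF DUALIZATION IN HOMOGENEOUS AND CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and problem setting

Duality for homogeneous programs goes back to Eisenberg [2] and Schechter [7]. Nozawa [6] attached four values to such a program and compared them. When the coupling is bilinear, these are four of the 24 iterated extrema of one Lagrangian. We determine which systems of finite values such extrema can form, both under Nozawa's hypotheses and under analogous hypotheses for any number of blocks of variables.

Let $(X,Y)$ and $(Z,W)$ be real dual pairs with their weak topologies. Let $P\subset X$ and $Q\subset Z$ be closed convex cones with dual cones $P^\circ$ and $Q^\circ$, and let $A:X\to Z$ be continuous and linear. Let $f$ on $X$ and $-g$ on $W$ be lower semicontinuous sublinear functions, possibly taking the value $+\infty$, which vanish at the origin. Then $f(x)=\sup_{y\in\partial f(0)}\langle x,y\rangle$ and $g(w)=\inf_{z\in\partial g(0)}\langle z,w\rangle$. The four values are

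$$
\begin{aligned}
\hat M&=\inf\{f(x);\ x\in\hat S\},\quad\text{where }\hat S=\{x\in P;\ Ax\in Q+\partial g(0)\},\\
M&=\inf\{f(x);\ x\in P,\ \langle Ax,w\rangle\ge g(w)\text{ for all }w\in Q^\circ\},\\
M^*&=\sup\{g(w);\ w\in Q^\circ,\ \langle Ax,w\rangle\le f(x)\text{ for all }x\in P\},\\
\hat M^*&=\sup\{g(w);\ w\in Q^\circ,\ A^*w\in\partial f(0)-P^\circ\}.
\end{aligned}
$$

By [6; Proposition 3], $\hat M^*\le M^*\le M\le\hat M$. By [6; Theorem 2], $M=M^*$ under closedness and feasibility assumptions together with the following conditions:

(1.1) $g$ is finite on $Q^\circ$.

(1.2) $P$ is locally compact, and $f(x)>0$ for every nonzero $x\in P$ with $Ax\in Q$.

Consider the Lagrangian

$$\Lambda=\langle x,y\rangle-\langle Ax,w\rangle+\langle z,w\rangle\qquad(x\in P,\ y\in\partial f(0),\ z\in\partial g(0),\ w\in Q^\circ).$$

We minimize over $x,z$ and maximize over $y,w$, writing for instance $V(wxzy)=\sup_w\inf_x\inf_z\sup_y\Lambda$. Evaluation of the inner extrema gives

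$$\hat M^*=V(ywxz),\quad M^*=V(wxzy),\quad M=V(xywz),\quad \hat M=V(xzyw).$$

The terms of $\Lambda$ correspond to the edges of the path $y-x-w-z$. More generally, let $\Gamma$ be a finite connected bipartite graph with nonempty sets $I$ of *primal* and $J$ of *dual* vertices and with edge set $E$. Let $B\subset I$. A *program on* $(\Gamma,B)$ consists of nonempty convex sets $C_i$ $(i\in I)$ and $D_j$ $(j\in J)$ in real linear spaces, and of real functions $L_{ij}$ on $C_i\times D_j$ $(ij\in E)$, subject to these analogues of (1.1) and (1.2):

(1.3) $L_{ij}(x_i,\cdot)$ is concave for each $x_i$, and $L_{ij}(\cdot,w_j)$ is convex and bounded below for each $w_j$.

(1.4) If $i\in B$, then $C_i$ is compact in a Hausdorff linear topology in which each $L_{ij}(\cdot,w_j)$ is lower semicontinuous.

We call the program *finite dimensional* if all the sets are, and *bounded* or *biaffine* if all the $L_{ij}$ are. Put $L=\sum_{ij\in E}L_{ij}(x_i,w_j)$, and let $\Sigma$ be the set of linear orders of $I\cup J$. For $\sigma\in\Sigma$, let $V(\sigma)$ be the result of applying the operations $\inf_{x_i}$ and $\sup_{w_j}$ to $L$ in the order $\sigma$, with the first vertex outermost. Our problem is to describe the functions $V$ on $\Sigma$ which arise.

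A walk starting at a primal vertex is *$\sigma$-admissible* if each occurrence of a dual vertex on it is preceded in $\sigma$ by some primal vertex occurring earlier on the walk. A *route* is a walk

$$p=(i_0,j_0,i_1,j_1,\dots,i_k,j_k),\qquad i_0\in I\setminus B,$$

in which vertices may be repeated. Let $T(\sigma)$ be the set of $\sigma$-admissible routes, and let $T_0(\sigma)$ consist of those with $k=0$. A function $\varphi$ on $\Sigma$ is *$T$-monotone* if $T(\sigma)\subset T(\tau)$ implies $\varphi(\sigma)\le\varphi(\tau)$. We define *$T_0$-monotone* functions likewise.

After preparations in §2, we prove in §3 that a real function arises from a program on $(\Gamma,B)$ exactly when it is $T$-monotone. The program can be taken finite dimensional, or it can be taken bounded. In §4 we show that programs with both properties give exactly the real $T_0$-monotone functions. In §5 we return to $\Lambda$. Under (1.1) its 24 extrema reduce to ten, and under (1.1) and (1.2) to three. In each case every real assignment respecting the resulting inequalities occurs in finite dimensions. We do not treat the realization of infinite values, or compactness assumptions on the $D_j$.

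The closest work known to us is that of Abo Khamis, Ngo and Rudra [1]. They characterize the orders of aggregation which give the same result for all functions on finite sets with a given hypergraph. Convexity and compactness play no part there, but we use the same standard method of eliminating variables. Comparisons between particular duals of a convex program are found in [6] and [8]. The elementary gaps from which we build our examples are known: they come from the cone $\lambda^2\le s\zeta$ (see [10; Example 4]) and from the game of naming the larger integer [9].

## 2. Reduction to a single interchange

We start with a minimax lemma. Case (a) is the theorem of Kneser [5] and Fan [3] with the value $+\infty$ allowed, and (b) is a usual coercive variant.

**Lemma 1.** *Let $C$ and $D$ be nonempty convex sets, with $C$ in a Hausdorff topological linear space. Let $\Phi:C\times D\to(-\infty,+\infty]$ be convex and lower semicontinuous in $x$ and concave in $w$. Then $\inf_x\sup_w\Phi=\sup_w\inf_x\Phi$ in each of the following cases:*

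(a) *$C$ is compact.*

(b) *$C$ is a locally compact closed convex cone in $X$, $\Phi(x,w)=\langle x,\ell(w)\rangle+\gamma(w)$ with $\ell(w)\in Y$ and $\gamma(w)\in\mathbb R$, and each nonzero $x\in C$ satisfies $\langle x,\ell(w)\rangle>0$ for some $w$.*

Proof. Take a real $r<\inf\sup\Phi$. The closed sets $\{\Phi(\cdot,w)\le r\}$ have empty intersection, and we claim that some finite intersection of them is compact. This is clear in case (a). In case (b), take a closed convex neighborhood of $0$ which meets $C$ in a compact set. Its boundary meets $C$ in a compact set $K\not\ni0$, and every ray of $C$ meets $K$. The maximum of finitely many functions $\langle\cdot,\ell(w)\rangle$ has a positive lower bound on $K$, which proves the claim.

Hence there are $w_1,\dots,w_n$ with $\max_m\Phi(\cdot,w_m)>r$ on $C$. Separate $(-\infty,r)^n$ from the convex set of those $t\in\mathbb R^n$ for which some $x$ satisfies $\Phi(x,w_m)\le t_m$ for all $m$. We obtain a probability vector $\alpha$ such that $\sum\alpha_m\Phi(x,w_m)\ge r$ whenever all $\Phi(x,w_m)$ are finite. Concavity now settles (b).

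In case (a) the functions $\Phi(\cdot,w_m)$ have a common real lower bound $c$. For $0<\varepsilon<1$, the positive weights $\alpha'_m=(1-\varepsilon)\alpha_m+\varepsilon/n$ give $\Phi(x,\sum\alpha'_mw_m)\ge(1-\varepsilon)r+\varepsilon c$ for all $x$. Let $\varepsilon\to0$. ∎

**Lemma 2.** *If $T(\sigma)\subset T(\tau)$, then one can pass from $\sigma$ to $\tau$ by interchanges of consecutive vertices so that the successive sets $T$ form an increasing chain, with repetitions allowed. The same holds for $T_0$.*

Proof. Suppose $\sigma\ne\tau$. Let $\alpha$ be their longest common initial segment, and let $a$ be the next vertex of $\tau$. Move $a$ forward in $\sigma$, one place at a time, until it directly follows $\alpha$, and call the result $\rho$. These moves can only enlarge $T$ if $a$ is primal, and can only reduce it if $a$ is dual. By induction on the number of vertices outside $\alpha$, it suffices to prove $T(\sigma)\subset T(\rho)\subset T(\tau)$.

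Let $a$ be dual. Only the first inclusion needs proof. The primal predecessors of $a$ in $\rho$ are those in $\tau$, and the primal predecessors of any other dual vertex in $\rho$ are those in $\sigma$. Hence $T(\sigma)=T(\sigma)\cap T(\tau)\subset T(\rho)$.

Let $a$ be primal. Only the second inclusion needs proof. We take $p\in T(\rho)$ and check the condition for $\tau$ at $j_m$. If $a$ is not among $i_0,\dots,i_m$, then $(i_0,\dots,j_m)\in T(\sigma)\subset T(\tau)$. Suppose that $a$ is among them. Then either $a$ precedes $j_m$ in $\tau$, or $j_m$ lies in $\alpha$ and has the same predecessors in $\tau$ as in $\rho$. Thus $p\in T(\tau)$.

For $T_0$, restrict this argument to routes with $k=0$. ∎

Now fix a program on $(\Gamma,B)$. Consider the functions with values in $(-\infty,+\infty]$ which are jointly convex in the primal variables, jointly concave in the dual variables, and bounded below when the dual variables are fixed. This class contains the $L_{ij}$ and is stable under addition, $\inf_{x_i}$ and $\sup_{w_j}$. Within it, a summand which does not involve a variable may be taken outside the extremum over that variable.

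**Proposition 1.** *Let a primal vertex $u$ be directly followed in $\sigma$ by a dual vertex $v$, and let $\sigma'$ be obtained by interchanging them. If $T(\sigma)=T(\sigma')$, then $V(\sigma)=V(\sigma')$.*

Proof. We regard sets of vertices as induced subgraphs. Let $\beta$ be the set of vertices after $v$ in $\sigma$. For $K\subset\beta$, let $L_K$ be the sum of the $L_{ij}$ over the edges meeting $K$. Let $\Phi_K$ be the iterated extremum of $L_K$ over the variables of $K$ in the order $\sigma$. It depends only on variables at vertices outside $K$ and adjacent to $K$. The remark above gives

$$\Phi_K=\sum\{\Phi_{K'};\ K'\text{ a component of }K\}.\tag{2.1}$$

Fix the variables before $u$, and put $\Phi(x_u,w_v)=\Phi_\beta+(L-L_\beta)$. It suffices to prove $\inf_{x_u}\sup_{w_v}\Phi=\sup_{w_v}\inf_{x_u}\Phi$.

Suppose that $u$ and $v$ lie in different components of $H=\beta\cup\{u,v\}$. By (2.1), $\Phi=\psi_1(x_u)+\psi_2(w_v)$, where $\psi_1$ is bounded below and $\psi_2>-\infty$. Both sides then equal $\inf\psi_1+\sup\psi_2$.

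Suppose that they lie in the same component. Let $U$ be the set of primal vertices from which a $\sigma$-admissible walk inside $\beta\cup\{u\}$ leads to $u$. The trivial walk shows that $u\in U$. Continue any such walk by a path from $u$ to $v$ in $H$. The result is $\sigma$-admissible, since $u$ is the first vertex of $H$ in $\sigma$. It is not $\sigma'$-admissible, since $v$ is the first vertex of $H$ in $\sigma'$. As $T(\sigma)=T(\sigma')$, it cannot be a route. Therefore $U\subset B$.

We show by induction on $|K|$ that $\Phi_K$ is jointly lower semicontinuous in $(x_i)_{i\in U\setminus K}$ when the other variables are fixed. By (2.1) we may assume that $K$ is nonempty and connected. Let $a$ be its first vertex. Then $\Phi_K$ is the extremum, over the variable at $a$, of

$$\Phi_{K\setminus\{a\}}+(L_K-L_{K\setminus\{a\}}).$$

By induction and (1.4), this function is jointly lower semicontinuous in its variables from $U$. The property survives a supremum if $a$ is dual, and an infimum over the compact set $C_a$ if $a\in U$.

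There remains the case where $a$ is primal and $a\notin U$. Suppose that some $b\in U\setminus K$ is adjacent to $K$. A path from $a$ through $K$ to $b$ is $\sigma$-admissible, because $a$ is first in $K$. Continuing it to $u$ gives $a\in U$, a contradiction. So $\Phi_K$ does not depend on $(x_i)_{i\in U\setminus K}$, and the induction is complete.

Thus $\Phi$ is lower semicontinuous in $x_u$ and $C_u$ is compact. Lemma 1(a) applies. ∎

## 3. First characterization theorem

**Theorem 1.** (1) *For every program on $(\Gamma,B)$, the function $V$ is $T$-monotone.*

(2) *Every $T$-monotone function $\varphi:\Sigma\to\mathbb R$ is the function $V$ of*

(a) *a finite dimensional biaffine program on $(\Gamma,B)$ in which the $C_i$ are closed and the $D_j$ are orthants, and also of*

(b) *a bounded biaffine program on $(\Gamma,B)$.*

Proof. (1) Follow the interchanges of Lemma 2. Interchanging two vertices of the same kind leaves $V$ unchanged. Moving a primal vertex ahead of a dual one does not decrease $V$. If a dual vertex is moved ahead of a primal one, then $T$ cannot grow, so it is unchanged and Proposition 1 applies.

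(2) By a *rule* we mean a choice of the primal variables, or of the dual variables, each as a function of the variables preceding it in $\sigma$. A primal rule which ensures $L\le r$ proves $V(\sigma)\le r$. A dual rule which ensures $L\ge r$ proves $V(\sigma)\ge r$.

Since $\Sigma$ is finite, there is a finite set $\Pi$ of routes such that

$$\Pi\cap T(\sigma)\subset T(\tau)\quad\text{implies}\quad\varphi(\sigma)\le\varphi(\tau).\tag{3.1}$$

Put $\kappa=\max\varphi-\min\varphi$ and fix $o\in I$. Give each $x_i$ a component $\mu_i$ which is a probability vector on $\Sigma$. For each ordered pair $i,i'$ of distinct neighbors of $j$, give $w_j$ a component $\theta_{jii'}$. It ranges over $\mathbb R_+^\Sigma$ in case (a), and over $[0,\kappa|\Pi|]^\Sigma$ in case (b). For a route $p$ with first vertex $i_0$, set

$$\ell_p(\mu)=\sum_{\tau:\ p\notin T(\tau)}\mu(\tau),\qquad\lambda_p=\ell_p(\mu_{i_0})\in[0,1].$$

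We define

$$L=\varphi\cdot\mu_o+\sum\theta_{jii'}\cdot(\mu_i-\mu_{i'})+\kappa\sum_{p\in\Pi}H_p,\tag{3.2}$$

assigning the first term to any edge at $o$. Each $H_p$ will be a sum of terms on the edges of $p$. It involves further components, which are separate for different routes and for different visits to a vertex. We require the following for every $\sigma$:

(3.3) Some dual rule for these components ensures $H_p=0$. If $p\in T(\sigma)$, some dual rule for them ensures $H_p\ge\lambda_p$.

(3.4) If every $\mu_i$ is the unit mass at $\sigma$ and $0<\varepsilon<1$, some primal rule for these components ensures $H_p\le\varepsilon$.

These properties imply $V=\varphi$. Indeed, (3.4) gives $V(\sigma)\le\varphi(\sigma)+\kappa|\Pi|\varepsilon$. For the reverse inequality, write $\ell_p(\mu_o)-\ell_p(\mu_{i_0})$ as a telescoping sum along a path from $o$ to $i_0$. This gives constant vectors $\theta_{jii'}\in[0,\kappa|\Pi|]^\Sigma$ for which the middle term of (3.2) is identically

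$$\kappa\sum_{p\in\Pi\cap T(\sigma)}(\ell_p(\mu_o)-\lambda_p).$$

Together with (3.3), this choice ensures

$$L\ge\sum_\tau\mu_o(\tau)\Bigl[\varphi(\tau)+\kappa\,\bigl|(\Pi\cap T(\sigma))\setminus T(\tau)\bigr|\Bigr]\ge\varphi(\sigma)\sum_\tau\mu_o(\tau).\tag{3.5}$$

The last step uses (3.1) when the set in the bracket is empty, and the definition of $\kappa$ otherwise. Hence $V(\sigma)\ge\varphi(\sigma)$. It remains to construct $H_p$ for $p=(i_0,j_0,\dots,i_k,j_k)$.

*Case* (a). Give $i_m$ a component $s_m\in[0,1]$ and give $j_m$ a component $t_m\ge0$. Give $i_0$ one more component $\zeta\ge0$, subject to $\lambda_p^2\le s_0\zeta$. Put

$$H_p=\sum_{m=0}^kt_m(s_m-s_{m+1}),\qquad s_{k+1}=0.\tag{3.6}$$

The sets $C_i$ are closed and convex. The only unbounded primal components are the $\zeta$'s, which neither occur in $L$ nor belong to vertices of $B$. So (1.3) and (1.4) hold.

We check (3.4). If $p\in T(\sigma)$, then $\lambda_p=0$, and we set $\zeta$ and all $s_m$ equal to $0$. Otherwise $\lambda_p=1$, and some $j_n$ precedes all of $i_0,\dots,i_n$. We may then take

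$$s_0=\dots=s_n=\frac{\varepsilon}{1+t_n},\qquad\zeta=\frac1{s_0},\qquad s_m=0\ \ (m>n).$$

This gives $H_p=t_ns_n\le\varepsilon$.

We check (3.3). Taking all $t_m=0$ gives $H_p=0$. Suppose $p\in T(\sigma)$. Let $0=m_0<\dots<m_q$ be the indices $m$ for which $i_m$ strictly precedes all of $i_0,\dots,i_{m-1}$. Put $m_{q+1}=k+1$ and $a_l=s_{m_l}$, so that $a_{q+1}=0$.

If $m_l\le m<m_{l+1}$, then $i_{m_l}$ is the first of $i_0,\dots,i_m$ in $\sigma$, so it precedes $j_m$. If $l<q$, then $i_{m_{l+1}}$ comes earlier still. A dual rule may therefore give all these $t_m$ a common value $b_l$ depending on $a_l$ and $a_{l+1}$. Then

$$H_p=\sum_{l=0}^qb_l(a_l-a_{l+1}).\tag{3.7}$$

Take $b_l=1/a_l$ if $a_l>0=a_{l+1}$, and $b_l=0$ otherwise. Each term of (3.7) is $0$ or $1$. If $\lambda_p>0$, then $a_0>0$, so some term is $1$. Thus $H_p\ge\lambda_p$.

*Case* (b). Let $s_m$ range over $[0,1]^{\mathbb N}$ with the product topology. Let $t_m$ range over the finitely supported nonnegative sequences with sum at most $2$. Omit $\zeta$ and impose the convex constraint $\liminf_h s_0(h)\ge\lambda_p$. Read the products in (3.6) and (3.7) as scalar products. The program is bounded and satisfies (1.3) and (1.4).

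For (3.4), argue as in (a), taking $s_0=\dots=s_n$ to be the indicator of the complement of the support of $t_n$. For (3.3), put $d_l=\sup_h(a_l-a_{l+1})(h)$. If $d_l\le0$, take $b_l=0$. Otherwise take twice the unit vector at a place where $a_l-a_{l+1}\ge d_l/2$. Then $H_p\ge\sum_ld_l\ge\sup_ha_0(h)\ge\lambda_p$. ∎

REMARK. The inclusion $T(\sigma)\subset T(\tau)$ can be tested on routes with fewer than $|I|\,|I\cup J|$ edges. To see this, cut a route in $T(\sigma)\setminus T(\tau)$ at a dual vertex where the condition for $\tau$ fails. Divide it at the indices $m_l$ and remove the loops within each piece. The result still lies in $T(\sigma)\setminus T(\tau)$.

The lower bound in (1.3) is needed for part (1), even when all values are finite.

EXAMPLE. Let $\Gamma$ be the path $1-2-3-4-5$, with $I=\{2,4\}$ and $B=\emptyset$. Attach to its vertices, in turn,

$$t\ge0,\qquad s\in[0,1],\qquad t'\ge0,\qquad(s',\xi,\zeta)\in\mathbb R_+^3\text{ with }\xi^2\le s'\zeta,\qquad\eta\in[0,1].$$

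Put $L=ts+t'(s'-s)+\eta(1-\xi)$. Setting all primal or all dual variables equal to $0$ shows that $0\le V\le1$. The orders $\sigma=(5,2,4,1,3)$ and $\sigma'=(5,2,1,4,3)$ have the same $T$, because the only neighbor of $1$ precedes it in both.

In $\sigma$, take $\eta=1$ and $t=t'$, the latter large if $s'>0$. This gives $V(\sigma)=1$. In $\sigma'$, answer $\eta=0$ by setting all primal variables equal to $0$. Answer $\eta>0$ by $s=s'=1$, $\xi=1+t/\eta$ and $\zeta=\xi^2$. This gives $V(\sigma')=0$.

## 4. Second characterization theorem

We now show that boundedness and finite dimension together force further equalities. The reason is the following geometric fact.

**Lemma 3.** *For $d\ge1$ and $0<\varepsilon<1$ there is an integer $n$ such that every nonempty compact convex set $C$ of dimension at most $d$ has a subset of at most $n$ points which meets $(1-\varepsilon)x+\varepsilon C$ for every $x\in C$.*

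Proof. By John's theorem [4], after an affine change of coordinates in its affine hull, $C$ contains the unit ball and lies in the concentric ball of radius $d$. Then $(1-\varepsilon)x+\varepsilon C$ contains the closed ball of radius $\varepsilon$ about $(1-\varepsilon)x\in C$. A maximal $\varepsilon$-separated subset of $C$ meets all these balls. By comparison of volumes it has at most $(1+2d/\varepsilon)^d$ points. ∎

**Theorem 2.** *A function $\varphi:\Sigma\to\mathbb R$ is the function $V$ of a bounded finite dimensional program on $(\Gamma,B)$ if and only if it is $T_0$-monotone.*

Proof. Take such a program, with $|L_{ij}|\le c$ and $c>0$. By Lemma 2, used as in Theorem 1(1), it suffices to show that $T_0(\sigma)$ determines $V(\sigma)$. We use the familiar device of ultrafilter limits as ideal moves. Fix $0<\varepsilon<1$, put $\eta=2c\varepsilon$, and take $n$ from Lemma 3 for a bound $d$ on all the dimensions. In this proof we also write $C_j$ for $D_j$.

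For each vertex $a$, choose an ultrafilter on the nonempty finite subsets $F$ of $C_a$ which contains $\{F;\ x\in F\}$ for every $x\in C_a$. Limits and the words "almost all" refer to these ultrafilters. Let $\xi_a(F,1),\dots,\xi_a(F,n)$ be points given by Lemma 3 for the convex hull of $F$, repeated if necessary. If $a\in B$, use $C_a$ in place of this hull, so that the points are independent of $F$.

For each $x\in C_a$ there is an index $m(x)$ such that $\xi_a(F,m(x))\in(1-\varepsilon)x+\varepsilon C_a$ for almost all $F$. Hence, by concavity, for each $w_j$ and almost all $F'$,

$$L_{ij}(\cdot,w_j)\le L_{ij}\bigl(\cdot,\xi_j(F',m(w_j))\bigr)+\eta\quad\text{on }C_i.\tag{4.1}$$

Define $K^\sigma_{ij}(m,m')$ as the iterated limit of $L_{ij}(\xi_i(F,m),\xi_j(F',m'))$, taking $\lim_F\lim_{F'}$ if $i$ precedes $j$ and $\lim_{F'}\lim_F$ otherwise. The two limits agree when $i\in B$. So these matrices depend on $\sigma$ only through $T_0(\sigma)$, and the same is true of

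$$v(\sigma)=\min_\alpha\max_\beta\sum_{ij\in E}\alpha_i^{\mathsf T}K^\sigma_{ij}\beta_j=\max_\beta\min_\alpha\sum_{ij\in E}\alpha_i^{\mathsf T}K^\sigma_{ij}\beta_j.$$

Here all $\alpha_i$ and $\beta_j$ are probability vectors in $\mathbb R^n$, and the equality follows from Lemma 1(a).

Suppose that the dual variables before $i$ are given. We claim that almost all $F$ satisfy

$$L_{ij}(\xi_i(F,m),w_j)\le K^\sigma_{ij}(m,m(w_j))+2\eta\tag{4.2}$$

for all $m$, all neighbors $j$ of $i$, and all values of the later variables.

If $j$ precedes $i$, then $w_j$ is given. Insert $\xi_i(F,m)$ in (4.1), and take the limit in $F$ and then in $F'$. We get

$$\lim_FL_{ij}(\xi_i(F,m),w_j)\le K^\sigma_{ij}(m,m(w_j))+\eta,$$

which yields (4.2). If $i$ precedes $j$, then almost all $F$ satisfy the finitely many inequalities

$$\lim_{F'}L_{ij}(\xi_i(F,m),\xi_j(F',m'))\le K^\sigma_{ij}(m,m')+\eta.$$

For such $F$, (4.1) gives (4.2) for every $w_j$. This proves the claim.

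Let $\alpha$ attain the outer minimum in $v(\sigma)$. At each primal vertex choose $F$ as in the claim and put $x_i=\sum_m\alpha_i(m)\xi_i(F,m)$. By convexity and (4.2), this rule ensures $L\le v(\sigma)+2\eta|E|$. Exchanging the roles of primal and dual variables, we get a dual rule which ensures $L\ge v(\sigma)-2\eta|E|$. Thus $T_0(\sigma)=T_0(\tau)$ implies $|V(\sigma)-V(\tau)|\le8c|E|\varepsilon$. Letting $\varepsilon\to0$ proves necessity.

Conversely, let $\varphi$ be $T_0$-monotone. Then (3.1) holds when $\Pi$ is the set of all routes $(i_0,j_0)$. Use (3.2) with the bounded range for the $\theta$'s. For each such route give $i_0$ a component $s\ge1$ and $j_0$ a component $t\ge0$, and put

$$H_p=\frac{2\lambda_p^2\,t}{\lambda_pt+s}.$$

This function lies between $0$ and $2$ and is concave in $t$. It is convex in $(\lambda_p,s)$, being a nonnegative multiple of a square divided by a positive linear function.

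The choice $t=0$ gives $H_p=0$. If $i_0$ precedes $j_0$ and $\lambda_p>0$, the choice $t=s/\lambda_p$ gives $H_p=\lambda_p$. So (3.3) holds. In the situation of (3.4), either $\lambda_p=0$, or $j_0$ precedes $i_0$ and $s$ can be taken large in terms of $t$. Hence $V=\varphi$. ∎

On the path $y-x-w-z$ with $B=\emptyset$, the orders $yzwx$ and $zywx$ have the same $T_0$. The route $(z,w,x,y)$ is admissible only for the second. So the requirements (a) and (b) of Theorem 1 cannot in general be met by one program.

## 5. Values of a homogeneous program

Let $\Gamma$ be the path $y-x-w-z$ with $I=\{x,z\}$, and let $V$ be formed from $\Lambda$. We write $<$ for precedence in $\sigma$. Since $\Lambda$ need not satisfy (1.3) or (1.4), Theorem 1 does not apply directly. We first list the sets $T(\sigma)$.

Let $B=\emptyset$. Then $T(\sigma)$ records the order of the ends of each edge, which gives eight cases. In the two cases with $y<x$ and $z<w$, the route $(z,w,x,y)$ also records the order of $y$ and $z$. The other six cases determine $T(\sigma)$. Indeed, if $x<y$, the condition at $y$ always holds. If $y<x$ and $w<z$, then either $\sigma=yxwz$ or $T(\sigma)=\emptyset$. Hence there are ten sets.

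Let $B=\{x\}$. Every route starts at $z$, and the orders fall into three classes:

(i) $w<z$. No route is admissible.

(ii) $y$ is first and $z<w$. Exactly the routes avoiding $y$ are admissible.

(iii) $y$ is not first and $z<w$. Every route is admissible.

**Theorem 3.** (1) *Under* (1.1), *$V$ is $T$-monotone for $B=\emptyset$. Under* (1.1) *and* (1.2), *it is $T$-monotone for $B=\{x\}$.*

(2) *In each of these two cases, every real $T$-monotone function is the function $V$ of a homogeneous program in finite dimensional spaces which satisfies the respective conditions.*

Proof. (1) Assume (1.1) and let $B=\emptyset$. By Lemma 2 we need only consider an interchange of consecutive primal and dual vertices which leaves $T$ unchanged. These vertices must be $y$ and $z$, and they cannot occupy the first two places.

If $w$ precedes them, the two extrema act on a function $\langle z,w\rangle+\psi(y)$. They commute because $g(w)$ is finite. If only $x$ precedes them, they act on $\langle x,y\rangle+\sup_w\langle z-Ax,w\rangle$. They commute because the first term is real and the second is nonnegative. This proves the first assertion.

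Now assume (1.2) as well. Put

$$M'=V(yzxw)=\sup_{y\in\partial f(0)}\ \inf_{x\in\hat S}\langle x,y\rangle.$$

Then $\hat M^*\le M'\le\hat M$. It suffices to show that $V$ takes these values on the classes (i), (ii) and (iii), respectively.

By (1.2), each nonzero $x\in P$ satisfies $\langle x,y-A^*w\rangle>0$ for some $(y,w)\in\partial f(0)\times Q^\circ$. Lemma 1(b), first with $\gamma=g(w)$ and then with $\gamma=\langle z,w\rangle$, gives

$$\hat M^*=M,\qquad V(zywx)=\hat M.$$

In class (i), moving $x$ to the front and $y$ to the end shows that $\hat M^*\le V\le V(xwzy)=V(xwyz)=M$. In class (iii), if $z<y$, moving $x$ to the end shows that $V(zywx)\le V\le\hat M$. The only other order in class (iii) is $xyzw$, and $V(xyzw)=V(xzyw)=\hat M$.

In class (ii) we have $V(yzwx)\le V(yzxw)=V(yxzw)=M'$. It remains to prove $V(yzwx)\ge M'$.

Put $R=P\cap A^{-1}(Q)$ and $N=R\cap(-R)$. The subspace $N$ is locally compact, hence finite dimensional, so it has a closed complement $X_1$. Take $K$ for the cone $P$ as in the proof of Lemma 1. At each point of $K\cap R\cap X_1$ some element of $R^\circ$ is positive. By compactness, a finite sum $e$ of such elements is positive on $(R\cap X_1)\setminus\{0\}$.

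By (1.2), $f$ has a positive lower bound on $K\cap R$. So $f>\delta e$ on $R\setminus\{0\}$ for some $\delta>0$. Apply Lemma 1(b) to $\langle x,y-\delta e\rangle$ on $R\times\partial f(0)$. The common value is $0$, and each infimum over $R$ is $0$ or $-\infty$. Hence some $y_0\in\partial f(0)$ satisfies $y_0-\delta e\in R^\circ$.

Let $y\in\partial f(0)\cap R^\circ$ and $y^t=(1-t)y+ty_0$ with $0<t\le1$. Then $y^t$ is positive on $(R\cap X_1)\setminus\{0\}$. Moreover $y^t$ and all $A^*w$ $(w\in Q^\circ)$ vanish on $N$. We may therefore replace $P$ by $P\cap X_1$ and apply Lemma 1(b). For every $z\in Z$ we obtain

$$\sup_{w\in Q^\circ}\inf_{x\in P}\bigl[\langle x,y^t-A^*w\rangle+\langle z,w\rangle\bigr]=\inf\{\langle x,y^t\rangle;\ x\in P,\ Ax-z\in Q\}.\tag{5.1}$$

The case $t=1$, $z=0$ gives $\bar w\in Q^\circ$ with $y_0-A^*\bar w\in P^\circ$. Thus $\langle\cdot,y_0\rangle\ge g(\bar w)$ on $\hat S$. Taking the infimum of (5.1) over $z\in\partial g(0)$, we get for $0<t<1$

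$$V(yzwx)\ge(1-t)\inf_{x\in\hat S}\langle x,y\rangle+t\,g(\bar w).$$

If $\hat S=\emptyset$, the choice $y=y_0$ gives $V(yzwx)=+\infty$. Otherwise, since $\hat S+R\subset\hat S$, every $y\notin R^\circ$ contributes $-\infty$ to the supremum defining $M'$. Letting $t\to0$ then gives $V(yzwx)\ge M'$.

(2) Apply the construction of Theorem 1(2)(a) to the given function $\varphi$, with $o=x$. Denote its variables by $x\in C_x$, $z'\in C_z$, $y'\in D_y$ and $w'\in D_w$. Then

$$L=\langle x,c+A_1y'\rangle+\langle A_3z'-A_2x,w'\rangle$$

for a vector $c$ and linear maps $A_1,A_2,A_3$, and $A_3C_z$ is bounded.

Put $\nu(x)=\sum_\tau\mu_x(\tau)$. In the definition of $C_x$, omit the condition $\nu(x)=1$ and replace each bound $s_m\le1$ by $s_m\le\nu(x)$. This defines a closed convex cone $P$ with $P\cap\{\nu=1\}=C_x$. Define the remaining data by

$$Ax=(\nu(x),A_2x,0),\qquad Q^\circ=\mathbb R\times D_w\times\{0\},$$

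$$\partial f(0)=c+A_1D_y,\qquad\partial g(0)=\{(1,A_3z',z');\ z'\in C_z\}.$$

These sets are closed and convex, and (1.1) holds. If $B=\{x\}$, then $x$ has no component $\zeta$. In that case $x\in P$ and $Ax\in Q$ force $\nu(x)=0$ and hence $x=0$, so (1.2) holds. For $w=(\omega,w',0)$ we have

$$\Lambda=L+\omega(1-\nu(x)).$$

The primal rules of §3 still give $V\le\varphi$. For the reverse inequality, suppose first that $x<w$. Follow the dual rule of §3 unless an $x$ with $\nu(x)\ne1$ is chosen. In that event set all remaining dual components except $\omega$ equal to $0$, and choose $\omega$ so that $\Lambda\ge\varphi(\sigma)$.

Suppose next that $w<x$. We check that (3.3) remains true for $x\in P$. For routes starting at $z$, its proof used only $s_m\ge0$, $\lambda_p\le1$ and $\lambda_p^2\le s_0\zeta$, which still hold. An admissible route starting at $x$ cannot reach $w$. For such a route $x<y$ and $q=0$ in (3.7). Taking $b_0=\lambda_p/a_0$ if $a_0>0$, and $b_0=0$ otherwise, gives $H_p=\lambda_p$.

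Hence (3.5) gives $L\ge\varphi(\sigma)\nu(x)$. The choice $\omega=\varphi(\sigma)$ ensures $\Lambda\ge\varphi(\sigma)$. ∎

**Corollary.** *Under* (1.1) *and* (1.2),

$$\hat M^*=M^*=M\le M'\le\hat M,$$

*and each of the 24 iterated extrema of $\Lambda$ equals $M$, $M'$ or $\hat M$. Any real numbers $r_1\le r_2\le r_3$ occur as $(M,M',\hat M)$ for a finite dimensional homogeneous program satisfying these conditions.*

Thus the equality in [6; Theorem 2] holds without the closedness and feasibility assumptions made there, and it extends to the twelve orders in which $w$ precedes $z$. Under (1.1) and (1.2) alone, it extends to no other order.
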